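# HOW OFTEN MUST AN ADAPTIVE DWO ESTIMATOR PAY FOR AN UNKNOWN LIPSCHITZ CONSTANT?

Claude

*Autonomous unpublished manuscript*

**Abstract:** A function $f$ with Lipschitz derivative is estimated at a point from $n$ observations in Gaussian noise of known variance. When the Lipschitz constant is unknown, estimators lose a logarithmic factor against the Direct Weight Optimization (DWO) bound computed with the true constant. In the usual lower bounds, however, the unfavourable $f$ changes with $n$. We ask which losses a single $f$ can cause at several sample sizes, separated by $n_{j+1}\ge n_j\ln n_j$. For quasi-uniform designs and large $n_1$, we construct a data-driven DWO estimator which can lose the factors $Cp_1^{4/5},\dots,Cp_k^{4/5}$, with all $p_j\ge1$, only if
$$p_1\exp\big(p_2\exp(\cdots\exp(p_k))\big)\le\ln n_1 .$$
We prove a matching lower bound for all estimators. The constants do not depend on $k$. Up to sample size $N$, the loss that can be forced twice is therefore of order $(\ln\ln N)^{4/5}$, and a large constant loss can be forced $\ln^*N+O(1)$ times. Among designs that fill the interval and have polynomially growing spread, we also characterize those which allow a bounded loss at every fixed function and point.

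**Keywords:** Non-parametric regression, Adaptive estimation, Mean-square error, Lower bounds, Iterated logarithm

## 1. INTRODUCTION

Let the value $f(x_0)$ of a function $f:[-1/2,1/2]\to\mathbb R$ be estimated from the data
$$y_i=f(x_i)+e_i,\qquad i=1,\dots,n .$$
If $f'$ has a known Lipschitz constant $L$, the mean-square error (MSE) of a linear estimator $\sum w_iy_i$ that reproduces affine functions has an explicit upper bound, convex in the weights. Minimizing it gives the DWO estimator; see (Sacks and Ylvisaker, 1978) and (Roll *et al.*, 2005). Denote the minimal bound by $U_n^*(L)$.

In (Juditsky *et al.*, 2004), the parameter $L$ is chosen from the data by a rule in the manner of (Lepski, 1990). Corollary 2 of that paper concerns a fixed $f$, with true constant $L^*$, and compares the MSE with $U_n^*(L^*)\ln n$ as $n\to\infty$. The authors add that a logarithmic loss is, in a suitable sense, unavoidable.

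This loss is well understood at one sample size. Lower bounds are given in (Lepski, 1990) and (Brown and Low, 1996), and sharp constants in (Lepski and Spokoiny, 1997). General convex classes are treated in (Cai and Low, 2005), degenerate designs in (Gaïffas, 2005), and exact low-dimensional problems in (Armstrong *et al.*, 2024). In these lower bounds the unfavourable parameter is chosen after the sample size. It is also known that asymptotics at a fixed function may differ greatly from minimax asymptotics (Brown *et al.*, 1997).

We study a question between these two settings: **how many times, and by how much, can one function make the estimator lose as the sample grows?** The function is still the worst in its class, but it has to serve at several sample sizes. We know of no earlier treatment of this question.

For quasi-uniform designs, including the equidistant one, we determine up to constant factors all sequences of losses that can be forced at well separated sample sizes. The classical factor $(\ln N)^{4/5}$ can be forced only once up to size $N$. The factor that can be forced $k$ times has the $k$-fold iterated logarithm in place of $\ln N$.

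The reason is that a function which causes a large loss must have a bump whose curvature is within a power of $\ln n$ of $L^*$. A somewhat larger sample detects the bump and so bounds $L^*$ from below. The next loss is logarithmic in the range of constants that remains, and the argument repeats.

The ingredients of our estimator are known. Lower confidence bounds for roughness go back to (Donoho, 1988), and we use the multiscale version of (Davies *et al.*, 2009). Thresholds that grow with the distance from the smoothest candidate appear in (Lepski *et al.*, 1997). The lower bounds iterate the two-point argument of (Lepski, 1990) and (Brown and Low, 1996).

## 2. PROBLEM STATEMENT

The errors $e_i$ are i.i.d. Gaussian with mean zero and known variance, which we normalize to $1$. The design points $x_i\in[-1/2,1/2]$ are non-random and may depend on $n$. There are design points on both sides of $x_0\in(-1/2,1/2)$. Let $L(f)$ be the smallest Lipschitz constant of $f'$, and let $\mathcal F(L)=\{f:L(f)\le L\}$. Fix $0<L_{\max}<\infty$.

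Put $b(w)=\frac12\sum_i|w_i|(x_i-x_0)^2$ and
$$U_n^*(L)=\min\Big\{L^2b(w)^2+\|w\|^2:\ \sum_i w_i=1,\ \sum_i w_i(x_i-x_0)=0\Big\},\tag{1}$$
where $\|\cdot\|$ is the Euclidean norm. The minimizer $w^*(n,L)$ is the vector of DWO weights. Under the constraints in (1), the bias at $f$ is at most $L(f)b(w)$ in absolute value.

The function $U_n^*$ is continuous and non-decreasing, and $U_n^*(L)/L^2$ is non-increasing. Moreover,
$$1/n\le U_n^*(L)\le1+L^2/4.\tag{2}$$
The left inequality is Cauchy–Schwarz. The right one follows by using non-negative weights on two points.

The **price** paid by a sequence of estimators $\tilde f=(\tilde f_n)$ at the function $f$ and sample size $n$ is
$$\pi_n(\tilde f,f)=\frac{E_f(\tilde f_n-f(x_0))^2}{U_n^*(L(f))}.$$

Let $\nu_n(I)$ count the design points in an interval $I\subset[-1/2,1/2]$. The design is **quasi-uniform** if, for some $a\in(0,1]$ and all large $n$,
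$$a\,n|I|\le\nu_n(I)\le n|I|/a\qquad\text{whenever }|I|\ge n^{-1/2}.\tag{3}$$
The equidistant design is an example. By the Chernoff bound and the Borel–Cantelli lemma, so is almost every i.i.d. sequence from a density bounded away from $0$ and $\infty$.

Sample sizes $n_1<\dots<n_k$ are **separated** if $n_{j+1}\ge n_j\ln n_j$ for $j<k$. This keeps one bump from being counted many times, since a bump of the size of the DWO error needs about $\ln n$ times more data to be detected.

Finally, define the tower
$$T(p)=p,\qquad T(p_1,\dots,p_k)=p_1\exp T(p_2,\dots,p_k).$$
Write $\ln_k$ for the $k$-fold iterated logarithm, and $\ln^*N$ for the largest $k$ with $\ln_kN\ge1$.

## 3. ADAPTIVE DWO ESTIMATOR WITH A LOWER CONFIDENCE BOUND

Let $u(L)=U_n^*(L)^{1/2}$ and $\rho_j=2^ju(0)$. Let $J$ be the smallest $j\ge0$ with $\rho_j\ge u(\sqrt n)$. For $0\le j\le J$, put
$$L_j=\max\{L\le\sqrt n:u(L)\le\rho_j\},\qquad w^{(j)}=w^*(n,L_j),\qquad \theta_j=\sum_iw^{(j)}_iy_i .$$
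Let $j(L)$ be the smallest $j$ with $L_j\ge\min(L,\sqrt n)$. For a vector $v\in\mathbb R^n$, or a function evaluated on the design, define
$$[v]_n=\max_{I:\ \nu_n(I)>0}\ \nu_n(I)^{-1/2}\Big|\sum_{i:\,x_i\in I}v_i\Big|,\qquad \tau_n=5\sqrt{\ln n}.$$

The algorithm has three steps.

1. Compute $\hat L=\inf\{L(g):[y-g]_n\le\tau_n\}$, with $\inf\emptyset=\infty$. Set $\hat m=j(\hat L)$.
2. Accept an index $j\in\{\hat m,\dots,J\}$ if
$$|\theta_j-\theta_i|\le6\rho_i\sqrt{i-\hat m}\qquad\text{for all }j<i\le J .$$
The index $J$ is always accepted.
3. Let $\hat\jmath$ be the smallest accepted index, and put $\hat f_n=\theta_{\hat\jmath}$.

The confidence bound $\hat L$ removes the smoothest candidates and lowers the thresholds for the others. The algorithm uses neither $L_{\max}$ nor $a$, and it needs no record of earlier estimates.

## 4. MAIN RESULTS

In Theorems 1 and 2 and Corollary 3, the constants $C,c>0$ depend only on $a$. All sample sizes are at least a number $n_0$ that depends only on the design, $x_0$ and $L_{\max}$.

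**Theorem 1.** *Let the design be quasi-uniform. Let $f\in\mathcal F(L_{\max})$, let $n_1<\dots<n_k$ be separated, and let $p_1,\dots,p_k\ge1$. If the estimator of Section 3 satisfies*
$$\pi_{n_j}(\hat f,f)\ge Cp_j^{4/5},\qquad j=1,\dots,k,$$
*then $T(p_1,\dots,p_k)\le\ln n_1$.*

For example, suppose that the price at a large $n_1$ is at least $\varepsilon(\ln n_1)^{4/5}$. The case $k=2$ shows that, at this function, the price stays below a constant $C(a,\varepsilon)$ for all $n\ge n_1\ln n_1$.

The next theorem shows that the tower condition is sharp.

**Theorem 2.** *Let the design be quasi-uniform and let $p_1,\dots,p_k\ge1$. Let $\mathcal M$ be any separated set of $k(k+1)/2$ sample sizes with*
$$T(p_1,\dots,p_k)\le\ln\min\mathcal M .$$
*For every sequence of estimators $\tilde f$, there are an infinitely differentiable $f\in\mathcal F(L_{\max})$ and $n_1<\dots<n_k$ in $\mathcal M$ such that*
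$$\pi_{n_j}(\tilde f,f)\ge cp_j^{4/5},\qquad j=1,\dots,k .$$

The price that can be forced $k$ times up to the horizon $N$ is
$$\Pi_k(N)=\inf_{\tilde f}\ \sup_{f\in\mathcal F(L_{\max})}\ \max_{n_1,\dots,n_k}\ \min_{j\le k}\ \pi_{n_j}(\tilde f,f),$$
where the maximum is over separated sample sizes in $[n_0,N]$.

**Corollary 3.** *For a quasi-uniform design, all large $N$, and every $k\ge1$ with $\ln_kN\ge2$,*
$$\tfrac c2(\ln_kN)^{4/5}\le\Pi_k(N)\le C(\ln_kN)^{4/5}.\tag{4}$$
*Further, fix a level $\Lambda\ge C$, and consider the largest number of separated sample sizes in $[n_0,N]$ with price at least $\Lambda$. For $\hat f$, it is at most $\ln^*N$ at every $f\in\mathcal F(L_{\max})$. For any estimator, it is at least $\ln^*N-C(a,\Lambda)$ at some $f\in\mathcal F(L_{\max})$.*

The case $k=1$ of (4) is the classical price of adaptation. At one sample size, an unknown Lipschitz constant and an unknown order of smoothness both cost this factor. Across sample sizes they behave differently: any polynomial gain on smoother functions makes the full logarithm return infinitely often.

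**Proposition 4.** *Let the design be quasi-uniform and let $\varepsilon>0$. Suppose that $\tilde f_n$ has MSE $O(n^{-4/5-\varepsilon})$ at each infinitely differentiable function in $\mathcal F(L_{\max})$ that is constant near $x_0$. Then some $f\in\mathcal F(L_{\max})$ satisfies*
$$\limsup_{n\to\infty}\ \pi_n(\tilde f,f)/(\ln n)^{4/5}>0 .$$

This proposition is in the spirit of (Brown *et al.*, 1997). It shows that estimators which adapt to higher smoothness cannot satisfy Theorem 1.

We now drop quasi-uniformity. The curvature of $f$ that the design can certify is
$$\underline L_n(f)=\inf\{L(g):[f-g]_n\le2\tau_n\}\le L(f).$$

**Theorem 5.** *There is an absolute constant $C_0$ with the following properties.*

*(i) For every design as in Section 2 and every $n\ge\max(2,L(f)^2)$,*
$$\pi_n(\hat f,f)\le C_0\Big(1+\ln\frac{U_n^*(L(f))}{U_n^*(\underline L_n(f))}\Big).\tag{5}$$

*(ii) Suppose that $\nu_n(I)\to\infty$ for every interval $I$ of positive length. Suppose also that $\sum_i(x_i-\bar x)^2\ge n^\gamma$ for some $\gamma>0$ and all large $n$, where $\bar x$ is the design mean. Then the following are equivalent:*

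- *(a) $\nu_n(I)/\ln n\to\infty$ for every interval $I$ of positive length;*
- *(b) $\limsup_n\pi_n(\hat f,f)\le C_0$ for every $x_0$ and every $f\in\mathcal F(L_{\max})$;*
- *(c) for every $x_0$, some $\tilde f$ has $\limsup_n\pi_n(\tilde f,f)<\infty$ for every $f\in\mathcal F(L_{\max})$.*

Compared with the bound in (Juditsky *et al.*, 2004), inequality (5) replaces the a priori lower level $U_n^{\min}$ by a level that the data certify. It also has no additional term involving $U_n^{\max}$. For the designs it covers, part (ii) decides when the factor $\ln n$ can be removed from a statement like their Corollary 2.

## 5. CONCLUSION

On a quasi-uniform design, a single function can force the logarithmic price for an unknown Lipschitz constant only once among separated sample sizes. Repeated losses obey the tower law of Theorems 1 and 2, and one data-driven DWO estimator is optimal in order for all $k$. We have not determined sharp constants or the corresponding law for other designs. The noise variance is assumed known throughout.

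## APPENDIX A

This appendix contains two lemmas for arbitrary designs and the proof of Theorem 5(i). Here $K$ denotes absolute constants.

Fix $f$ with $L^*=L(f)\le\sqrt n$, where $n\ge2$. Put
$$j^*=j(L^*),\qquad \underline m=j(\underline L_n(f)),\qquad D_n=j^*-\underline m .$$
By construction, $u(L)\le\rho_{j(L)}\le2u(L)$ for $L\le\sqrt n$, and $\rho_j/2\le u(L_j)\le\rho_j$. Together with (2), this gives
$$D_n\le J\le1+\log_2n,\qquad D_n\le1+\log_2\frac{u(L^*)}{u(\underline L_n(f))}\le1+\log_2\frac{L^*}{\underline L_n(f)},\tag{6}$$
where the last inequality requires $\underline L_n(f)>0$.

Write $\theta_j-f(x_0)=\beta_j+\xi_j$, where $\beta_j$ is the bias. Then $E\xi_j^2\le\rho_j^2$ for all $j$, and $|\beta_j|\le\rho_j$ for $j\ge j^*$.

**Lemma 6.** *For each $0\le l\le j^*$, with $B_l=\max_{l\le j\le j^*}|\beta_j|$,*
$$E_f(\hat f_n-f(x_0))^2\le K\big[\rho_{j^*}^2+\rho_l^2(l-\underline m)_++B_l^2\big].$$

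*Proof.* For a Gaussian variable $Z$ and an event $A$, we use the Cauchy–Schwarz bound $E[Z^21_A]\le\sqrt3\,E[Z^2]\,P(A)^{1/2}$.

1) Let $G=\{[e]_n\le\tau_n\}$. There are at most $n^2$ distinct interval sums, so $P(G^c)\le n^{-10}$. By (2), $\|w^{(j)}\|\le\sqrt n$. Hence $b(w^{(j)})\le n/2$, and each $\theta_j$ has MSE at most $n^3$. The contribution of $G^c$ is thus at most
$$\sqrt3\,(J+1)n^3n^{-5}\le K/n\le K\rho_{j^*}^2 .$$
On $G$ we have $\underline L_n(f)\le\hat L\le L^*$, and so $\underline m\le\hat m\le j^*$.

2) Suppose that $G$ occurs and $\hat\jmath=j>j^*$. Then $j-1$ is rejected, so for some $i\ge j$,
$$|\theta_{j-1}-\theta_i|>6\rho_i\sqrt{i-j^*}.$$
The absolute mean and the standard deviation of this difference are both at most $\frac32\rho_i$. Therefore
$$P(G,\ \hat\jmath=j)\le\sum_{i\ge j}e^{-9(i-j^*)/2}\le2e^{-9(j-j^*)/2}.$$
These events contribute at most $K\rho_{j^*}^2\sum_{q\ge1}4^qe^{-9q/4}$, and the series converges.

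3) Suppose that $G$ occurs and $\hat\jmath\le j^*$. Let $\Xi=\max_{j\le j^*}|\xi_j|$, so that $E\Xi^2\le\frac43\rho_{j^*}^2$. If $\hat\jmath\ge l$, the absolute error is at most $B_l+\Xi$. If $\hat\jmath<l$, comparison with $\theta_l$ bounds it by $6\rho_l\sqrt{(l-\underline m)_+}+B_l+\Xi$. Adding the three contributions proves the lemma. $\square$

Taking $l=j^*$ gives $\pi_n(\hat f,f)\le K(1+D_n)$. By (6), this proves Theorem 5(i). $\square$

**Lemma 7.** *Let $I$ be an interval of length $h$ whose two outer thirds each contain at least $M>0$ design points. Then every $d$ with Lipschitz derivative satisfies*
$$\sup_I|d|\le\tfrac12L(d)h^2+6[d]_n/\sqrt M .$$

*Proof.* The mean of $d$ over the design points of an outer third has absolute value at most $[d]_n/\sqrt M$. By continuity, $d$ takes this value in that third. The two points so obtained are at least $h/3$ apart. The affine function interpolating $d$ at them is therefore bounded by $6[d]_n/\sqrt M$ on $I$. It differs from $d$ there by at most $L(d)h^2/2$. $\square$

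## APPENDIX B

We prove Theorem 1. From now on, $K$, $K_i$ and $c_i$ denote positive constants depending only on $a$, as do the constants implicit in $\asymp$.

1) *Size of the DWO weights.* By (3), for all $h>0$,
$$\#\{i:|x_i-x_0|\le h\}\le(2n/a)\max(h,n^{-1/2}).\tag{7}$$
Splitting the design at distance $h\ge n^{-1/2}$ from $x_0$, we find that any feasible $w$ satisfies
$$1\le\|w\|_1\le\sqrt{2nh/a}\,\|w\|+2b(w)/h^2.\tag{8}$$

For $0\le L\le\sqrt n$, put $h=h_n(L)=\min\{1,(L^2n)^{-1/5}\}$. Then $h\ge n^{-2/5}\ge3n^{-1/2}$ for $n\ge n_0$. Also $Lh^2\le(nh)^{-1/2}$, with equality if $h<1$. We claim that
$$u(L)\asymp(nh)^{-1/2},\qquad b(w^*(n,L))\le Kh^2,\qquad\|w^*(n,L)\|_1\le K.\tag{9}$$

Take an interval of length $h$ in $[-1/2,1/2]$ containing $x_0$. Average the pairs $(x_i,y_i)$ over each outer third, and evaluate the line through the two averages at $x_0$. This gives feasible weights with $b(w)\le3h^2$ and $\|w\|^2\le54/(anh)$. Hence $u(L)\le K(nh)^{-1/2}$.

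If $h<1$, the reverse inequality follows from (8). We then have $b(w^*)\le u(L)/L\le Kh^2$, and (8) bounds $\|w^*\|_1$. If $h=1$, use (2) and $2b(w^*)\le\|w^*\|_1\le\sqrt n\,u(L)$. This proves (9).

In particular, $h_n(L_j)\asymp(n\rho_j^2)^{-1}$ and $h_n(L^*)\asymp(n\rho_{j^*}^2)^{-1}$. It follows that
$$L^*b(w^{(j)})\le K\,16^{\,j^*-j}\rho_{j^*},\qquad j\le j^*.\tag{10}$$

2) *Curvature certified at a later sample size.* If $L^*=0$, the price is at most $C_0$ by (5), and we choose $C>C_0$. So let $L^*>0$.

Let $n'\ge n\ln n$, which implies $n'/\ln n'\ge n/2$. Suppose that $[f-g]_{n'}\le2\tau_{n'}$ and $L(g)\le L^*$. Apply Lemma 7 to $f-g$ and the design of size $n'$, with $h=h_n(L^*)$. It gives
$$\|f-g\|_\infty\le L^*h^2+\frac{12\tau_{n'}}{\sqrt{an'h/3}}\le K_1(nh)^{-1/2}.$$
With this constant $K_1$, define
$$r_n=\frac1{L^*}\inf\Big\{L(g):\|f-g\|_\infty\le K_1\big(nh_n(L^*)\big)^{-1/2}\Big\}\in[0,1].$$
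We have shown that
$$\underline L_{n'}(f)\ge r_nL^*\qquad\text{for all }n'\ge n\ln n.\tag{11}$$

3) *The price at the current sample size.* For any $g$,
$$|\beta_j|\le L(g)\,b(w^{(j)})+(1+\|w^{(j)}\|_1)\|f-g\|_\infty .$$
By (9), (10) and the definition of $r_n$, this gives $B_{j^*-q}\le K\rho_{j^*}(1+16^qr_n)$ for $0\le q\le j^*$. Lemma 6 now yields
$$\pi_n(\hat f,f)\le K\big(1+4^{4q}r_n^2+4^{-q}D_n\big).$$
The same bound holds for integers $q>j^*$, by Lemma 6 with $l=0$.

If $r_nD_n>0$, choose $q\ge0$ with $4^q\le(D_n/r_n^2)^{1/5}<4^{q+1}$. If $D_n=0$, take $q=0$, and if $r_n=0$, let $q\to\infty$. In all cases,
$$\pi_n(\hat f,f)\le K_2\big(1+(\sqrt{r_n}\,D_n)^{4/5}\big).\tag{12}$$

4) *Iteration.* Take $C\ge5K_2$. The hypothesis of the theorem and (12) imply $\sqrt{r_{n_j}}D_{n_j}\ge4p_j$. Hence $s_j=r_{n_j}^{-1/2}$ lies in $[1,\infty)$, and $4p_js_j\le D_{n_j}$.

For $j\ge2$, (6) and (11) give
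$$4p_js_j\le1+2\log_2s_{j-1}\le1+3\ln s_{j-1}.$$
Since $p_js_j\ge1$, we obtain $s_{j-1}\ge\exp(p_js_j)$. Backward induction from $j=k$ shows that $T(p_j,\dots,p_k)\le p_js_j$. Finally, by (6),
$$T(p_1,\dots,p_k)\le p_1s_1\le D_{n_1}/4\le\ln n_1.\qquad\square$$

## APPENDIX C

We prove Theorem 2, Corollary 3 and Proposition 4. Write $\|g\|_n^2=\sum_{i\le n}g(x_i)^2$. For an event $A$ in the experiment of size $n$, Cauchy–Schwarz applied to the likelihood ratio gives
$$P_{f+g}(A)^2\le\exp(\|g\|_n^2)\,P_f(A).\tag{13}$$

Fix an infinitely differentiable $\psi$, supported in $[-1,1]$ and equal to a positive constant on $[-1/2,1/2]$, with $0\le\psi\le1$ and $|\psi''|\le1$. For $0<\lambda\le L_{\max}$ and $t\ge1/20$, the *bump with parameters* $(\lambda,t,n)$ is
$$g(x)=\lambda h^2\psi\Big(\frac{x-x_0}h\Big),\qquad h=\Big(\frac{at}{2\lambda^2n}\Big)^{1/5}.$$
It satisfies $L(g)\le\lambda$. By (7), at any sample size $n'$ we have $\|g\|_{n'}^2\le\max\{tn'/n,\ (2/a)\lambda^2(n')^{-3/2}\}$. Thus, if $n_0$ is large enough,
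$$g(x_0)^2=c_1\lambda^{2/5}(t/n)^{4/5},\qquad\|g\|_n^2\le t,\qquad\|g\|_{n'}\le\sqrt{\frac{tn'}n}+\frac\lambda{5L_{\max}}.\tag{14}$$

*Proof of Theorem 2.*

1) *Parameters.* Let $m=\min\mathcal M$, $T_j=T(p_j,\dots,p_k)$ and $T_{k+1}=0$. Then
$$T_j=p_je^{T_{j+1}}\ge\max(T_{j+1}+1,\ 2T_{j+1}),$$
and $p_i\le T_j\le\ln m$ for $i\ge j$. Put
$$\lambda_j=\tfrac15L_{\max}\,e^{-T_{j+1}/4},\qquad j=0,\dots,k .$$
These numbers satisfy
$$\lambda_{j-1}/\lambda_j\le\min(e^{-1/4},e^{-T_j/8}),\qquad\lambda_1+\dots+\lambda_j\le5\lambda_j\le L_{\max}.\tag{15}$$
Also $\lambda_0\ge L_{\max}m^{-1/4}/5\ge m^{-1/2}$ if $n_0$ is large. So (9) gives
$$U_n^*(5\lambda_j)\le K\lambda_j^{2/5}n^{-4/5},\qquad n\ge m,\quad0\le j\le k.\tag{16}$$

Split $\mathcal M$, in increasing order, into blocks of sizes $k,k-1,\dots,1$. Start from $f_0=0$. At stage $j$ we either stop or choose $n_j$ in block $j$. In the latter case we put $f_j=f_{j-1}+g_j$, where $g_j$ is the bump with parameters $(\lambda_j,T_j/20,n_j)$. By (15), $L(f_j)\le5\lambda_j$. The choice of $n_j$ will ensure that
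$$P_{f_j}(A_j)\ge\tfrac12,\qquad\text{where }A_j=\big\{|\tilde f_{n_j}-f_{j-1}(x_0)|\le g_j(x_0)/2\big\}.\tag{17}$$

2) *Later bumps preserve earlier losses.* Suppose that stages $1,\dots,j$ have been completed, and let $i\le j$. We may assume $\ln m\ge4$. For $l>i$ we have $n_l\ge n_i(\ln m)^{l-i}$ and $T_l\le\ln m$. So (14) and (15) give
$$\|f_j-f_i\|_{n_i}\le20^{-1/2}\sum_{q\ge0}(\ln m)^{-q/2}+\tfrac15<1 .$$
By (13) and (17), $P_{f_j}(A_i)\ge1/(4e)$.

All bumps are non-negative. On $A_i$, the estimate $\tilde f_{n_i}$ therefore misses $f_j(x_0)$ by at least $g_i(x_0)/2$. Using (14), and (16) with $5\lambda_k=L_{\max}$, we obtain
$$\pi_{n_i}(\tilde f,f_j)\ge\frac{g_i(x_0)^2}{16e\,U_{n_i}^*(L_{\max})}\ge c_2e^{-T_{i+1}/10}T_i^{4/5}\ge c_2p_i^{4/5}.\tag{18}$$

3) *Stage $j$.* Let $c\le c_2$, and write block $j$ as $m_j<\dots<m_k$. If $\pi_{m_i}(\tilde f,f_{j-1})\ge cp_i^{4/5}$ for all $i=j,\dots,k$, we stop. By (18), the theorem then holds with $f=f_{j-1}$ and the sample sizes $n_1,\dots,n_{j-1},m_j,\dots,m_k$.

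Otherwise, the block contains an $n_j$ with $\pi_{n_j}(\tilde f,f_{j-1})<cT_j^{4/5}$. Markov's inequality and (14)–(16) give
$$P_{f_{j-1}}(A_j^c)\le\frac{4cT_j^{4/5}U_{n_j}^*(5\lambda_{j-1})}{g_j(x_0)^2}\le cK_3\Big(\frac{\lambda_{j-1}}{\lambda_j}\Big)^{2/5}\le cK_3e^{-T_j/20}.$$
Since $\|g_j\|_{n_j}^2\le T_j/20$, inequality (13) yields $P_{f_j}(A_j^c)^2\le cK_3$. The choice $c=\min\{c_2,1/(4K_3)\}$ ensures (17).

If the construction never stops, then (18) with $j=k$ proves the theorem. $\square$

*Proof of Corollary 3.* If $k$ separated prices of $\hat f$ are all at least $Cp^{4/5}$, with $p\ge1$, Theorem 1 gives $T(1,\dots,1,p)\le\ln N$. This means $p\le\ln_kN$, which proves both upper bounds.

For the lower bounds, let $p=\frac12\ln_kN\ge1$, and let $t_i=T(p,\dots,p)$ with $i$ arguments. Then $2t_1=\ln_kN$ and
$$2t_{i+1}=2pe^{t_i}\le2t_ie^{t_i}\le e^{2t_i}.$$
Hence $t_k\le\frac12\ln N$. Take
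$$\mathcal M=\big\{\lceil\sqrt N\rceil\lceil\ln N\rceil^{\,i}:0\le i<k(k+1)/2\big\}.$$
Since $k\le\ln^*N$, this set lies in $[n_0,N]$ and is separated for large $N$. Theorem 2 gives the lower bound in (4).

For the last assertion, apply the same argument to the largest $k$ with $\ln_kN\ge2\max\{1,(\Lambda/c)^{5/4}\}$. This $k$ differs from $\ln^*N$ by at most a constant depending on $a$ and $\Lambda$. $\square$

*Proof of Proposition 4.* Let $f_0=0$ and $f_j=f_{j-1}+g_j$. Now $g_j$ is the bump with parameters $(L_{\max},\frac\varepsilon2\ln n_j,n_j)$, and $h_j$ is its width. Define $A_j$ as in (17).

We choose the $n_j$ successively, with $h_j<h_{j-1}/2$. The second derivatives of the bumps then have disjoint supports. So each $f_j$ belongs to $\mathcal F(L_{\max})$, is infinitely differentiable, and is constant near $x_0$.

By hypothesis and Markov's inequality, $P_{f_{j-1}}(A_j^c)=O(n_j^{-\varepsilon})$ as $n_j\to\infty$. By (13), (17) holds for large $n_j$. Enlarging $n_j$, we also ensure that $\|g_j\|_{n_i}\le2^{-j}$ for $i<j$.

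The series $f=\sum_jg_j$ converges in $C^1$, belongs to $\mathcal F(L_{\max})$, and satisfies $\|f-f_i\|_{n_i}\le1$. As in (18),
$$\pi_{n_i}(\tilde f,f)\ge\frac{g_i(x_0)^2}{16e\,U_{n_i}^*(L_{\max})}\ge c_3(\varepsilon\ln n_i)^{4/5}\qquad\text{for all }i.\qquad\square$$

## APPENDIX D

We prove Theorem 5(ii). Clearly (b) implies (c).

1) *(a) implies (b).* If $L(f)=0$, use (5). Otherwise, since $U_n^*(L)/L^2$ is non-increasing, it suffices by (5) to show that $\underline L_n(f)\to L(f)$.

Suppose not. Then, along a subsequence, there are $g_n$ with $L(g_n)\le L'<L(f)$ and $[f-g_n]_n\le2\tau_n$. Partition $[-1/2,1/2]$ into intervals of a common length $h$. Lemma 7 and (a) give $\limsup_n\|f-g_n\|_\infty\le L(f)h^2$. As $h$ can be arbitrarily small, $g_n\to f$ uniformly.

The functions $L'x^2/2\pm g_n(x)$ are convex, hence so are $L'x^2/2\pm f(x)$. This means $L(f)\le L'$, a contradiction.

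2) *(c) implies (a).* Suppose that $\nu_n(I)\le M\ln n$ along a subsequence, for some interval $I$ of positive length. Let $x_0$ be the midpoint of $I$, and let $\tilde f$ be as in (c). Choose $g\in\mathcal F(L_{\max})$ supported in $I$, with $g(x_0)>0$ and $M\|g\|_\infty^2\le\gamma/2$.

The bound $U_n^*(0)$ is the variance of the least-squares line at $x_0$. Since necessarily $\gamma\le1$,
$$U_n^*(0)=\frac1n+\frac{(x_0-\bar x)^2}{\sum_i(x_i-\bar x)^2}\le2n^{-\gamma}.$$
Hence the event $\{|\tilde f_n|>g(x_0)/2\}$ has probability $O(n^{-\gamma})$ at the zero function. Along the subsequence, $\|g\|_n^2\le\frac\gamma2\ln n$, so by (13) its probability at $g$ tends to zero. The MSE at $g$ therefore does not tend to zero.

On the other hand, $U_n^*(L(g))\to0$. Indeed, for small $h>0$, a suitable convex combination of the averages over $[x_0-h,x_0)$ and $(x_0,x_0+h]$ is feasible in (1). It has $b(w)\le h^2/2$, and $\|w\|\to0$ because both counts diverge. So $\pi_n(\tilde f,g)$ is unbounded, which contradicts (c). $\square$
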